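\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\imp}{\mathrel{\rhd}}

\title{On the Satisfiability of Conditionally Acyclic TCP-nets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TCP-nets represent conditional preferences together with statements about which attributes matter more. The central theorem on this model, due to Brafman, Domshlak, and Shimony, says that all conditionally acyclic TCP-nets are satisfiable. Its proof, like the later search-tree method, builds a lexicographic order by recursion. In this paper we give a short proof that needs no such construction. Along any sequence of improving flips in such a net, a topmost variable among those that change can only improve, so the sequence never returns to its start. The argument uses the acyclicity of just one graph, that of the initial outcome. It also applies to conditionally acyclic nets with infinitely many variables or values.
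\end{abstract}

\section{Introduction}

A system that makes choices for a user often knows her preferences only through a list of local statements. Each statement may be sensible on its own while the list as a whole implies that some alternative is better than itself. It is therefore useful to have structural conditions that exclude such contradictions.

For CP-nets, whose statements rank the values of one variable given the values of others, it suffices that the graph of dependencies be acyclic \citep{BBDHP04}. The TCP-nets of \citet{BDS06} also allow the statement that one variable is more important than another, possibly depending on the values of further variables. The relevant graph then varies with the outcome, and the net is called \emph{conditionally acyclic} if each of these graphs is acyclic. Theorem~1 of \citet{BDS06} asserts that every such net is satisfiable. We regard this as the main theorem of their paper, whose later sections are devoted to recognizing this class of nets and reasoning about it.

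The difficulty is that the graphs of different outcomes need not have a common topological order. The original proof handles this by recursion. It finds a root variable, builds a reduced net for each of its values, shows that these nets are again conditionally acyclic, and concatenates the orders obtained for them. \citet{Wilson04a,Wilson11} treats a richer language with search trees, in which the order of the variables likewise depends on the branch.

In this paper we observe that the different graphs need not be reconciled at all. Given a supposed cycle of improvements, we take the graph of one outcome on it and a topmost variable among those that change. The edges entering this variable are the same all around the cycle, and a contradiction follows at once. This proves the theorem in full, with multi-valued variables and partially specified tables. As in the original proof, the satisfying order can be taken to be total.

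Section~\ref{s:nets} recalls TCP-nets and their semantics. Section~\ref{s:acyclic} defines conditional acyclicity and contains the whole proof. Section~\ref{s:reasoning} records three by-products, and Section~\ref{s:discussion} compares the argument with earlier work and credits its ingredients.

\section{TCP-nets}
\label{s:nets}

The notions in this section are those of \citet[Definitions 5--7]{BDS06}, with the notation indexed by outcomes.

\subsection{TCP-net Definition}

Let $\bV$ be a finite set of variables, where each $X\in\bV$ has a finite nonempty domain $\cD(X)$. An \emph{outcome} $o$ assigns a value $o[X]\in\cD(X)$ to every variable $X$.

\begin{definition}
A \emph{TCP-net} $\cN$ over $\bV$ consists of the following.
\begin{enumerate}
\item For each variable $X$, a set $Pa(X)\subseteq\bV\setminus\{X\}$ of \emph{parents}, and a \emph{conditional preference table} (CPT) giving a strict partial order on $\cD(X)$ for each assignment to $Pa(X)$.
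\item A set of directed \emph{$\mathsf{i}$-arcs} between distinct variables. An $\mathsf{i}$-arc from $X$ to $Y$ declares $X$ more important than $Y$.
\item A set of undirected \emph{$\mathsf{ci}$-arcs} between distinct variables. A $\mathsf{ci}$-arc between $X$ and $Y$ has a \emph{selector set} $\cS(X,Y)\subseteq\bV\setminus\{X,Y\}$ and a \emph{conditional importance table} (CIT). For some or all assignments to $\cS(X,Y)$, this table says which of $X$ and $Y$ is more important.
\end{enumerate}
\end{definition}

An outcome $o$ selects a row of every table. We write $\succ^X_o$ for the order on $\cD(X)$ selected by $o$. We write $X\imp_o Y$ if there is an $\mathsf{i}$-arc from $X$ to $Y$, or a $\mathsf{ci}$-arc between them whose selected row makes $X$ the more important.

\subsection{TCP-net Semantics}

The net asserts that improving a variable improves the outcome, even if one less important variable changes at the same time.

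\begin{definition}
\label{d:flip}
A pair of outcomes is an \emph{improving flip led by $X$}, written $o\to o'$, if $o'[X]\succ^X_o o[X]$ and either
\begin{enumerate}
\item[(a)] $o$ and $o'$ differ only on $X$, or
\item[(b)] they differ exactly on $X$ and one other variable $Y$, and $X\imp_o Y$.
\end{enumerate}
A strict partial order $\succ$ on the outcomes \emph{satisfies} $\cN$ if $o'\succ o$ for every improving flip $o\to o'$. The net is \emph{satisfiable} if such an order exists.
\end{definition}

This only restates Definition~6 of \citet{BDS06}. Its clauses 1 and 2 require the comparisons in (a). Its clauses 3--5 require those in (b), together with comparisons in which $Y$ keeps its value, and these already fall under (a).\footnote{Clauses 3--5 presuppose that $Y\notin Pa(X)$ whenever $X\imp_o Y$. This is automatic in a conditionally acyclic net, since otherwise the graph $G_o$ below has a cycle of length two. Note also that (b), like those clauses, allows any change of $Y$, whereas the I-flips in Section~6.2 of that paper require $Y$ to get worse.}

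\section{Conditionally Acyclic TCP-nets}
\label{s:acyclic}

We first attach a graph to each outcome.

\begin{definition}
For an outcome $o$, the directed graph $G_o$ on $\bV$ has an edge from $Y$ to $X$ if
\begin{enumerate}
\item[(i)] $Y\in Pa(X)$, or
\item[(ii)] $Y$ belongs to the selector set of a $\mathsf{ci}$-arc incident to $X$, or
\item[(iii)] $Y\imp_o X$.
\end{enumerate}
In each case we call $Y$ a \emph{predecessor} of $X$ in $G_o$. The net is \emph{conditionally acyclic} if no $G_o$ has a directed cycle.
\end{definition}

The graph $G_o$ is the $\mathbf{w}$-directed graph of \citet[Definitions 8--10]{BDS06}, where $\mathbf{w}$ is the restriction of $o$ to the selector variables. Every $\mathbf{w}$ arises in this way, so the class of nets is exactly theirs.

Given a sequence of improving flips, call a variable \emph{moving} if at least one of the flips changes it. A small example shows what to expect of the moving variables.

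\begin{example}
Let $Z,X,Y$ be binary variables without parents, each with $1$ preferred to $0$. Join $X$ and $Y$ by a $\mathsf{ci}$-arc with selector $Z$, making $X$ more important when $Z=0$ and $Y$ more important when $Z=1$. With values listed in the order $Z,X,Y$, we have the improving flips
\[
001\to 010\to 110\to 101 .
\]
Both $X$ and $Y$ move and then return to their initial values. This is possible because the arc between them is reversed along the way. But reversing it takes a move of their predecessor $Z$, and $Z$ ends better than it began. $\Diamond$
\end{example}

The following lemma holds in every TCP-net.

\begin{lemma}
\label{l:top}
Let $o_0\to\cdots\to o_m$ be a sequence of improving flips, and let $X$ be a moving variable with no moving predecessor in $G_{o_0}$. Then $o_m[X]\succ^X_{o_0}o_0[X]$.
\end{lemma}

\begin{proof}
By (i) and (ii), the parents of $X$ and the selectors of the $\mathsf{ci}$-arcs incident to $X$ do not move. Hence neither the order $\succ^X_{o_t}$ nor the set $\{Y : Y\imp_{o_t}X\}$ depends on $t$. By (iii), no member of this set moves, so none leads a flip. By Definition~\ref{d:flip}, every flip that changes $X$ is therefore led by $X$, and so raises its value in the fixed order $\succ^X_{o_0}$. There is at least one such flip, and the claim follows by transitivity.
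\end{proof}

\begin{theorem}[\citealp{BDS06}]
\label{t:main}
If a TCP-net is conditionally acyclic, then it is satisfiable. Moreover, some strict total order satisfies it.
\end{theorem}

\begin{proof}
Consider improving flips $o_0\to\cdots\to o_m$ with $m\ge1$. Some variable moves and $G_{o_0}$ is acyclic, so some moving variable has no moving predecessor in $G_{o_0}$. Lemma~\ref{l:top} then gives $o_m\ne o_0$. Thus the improving flips form an acyclic directed graph on the outcomes. Sort this graph topologically and prefer later outcomes to earlier ones. By Definition~\ref{d:flip}, this order satisfies the net.
\end{proof}

The selector edges (ii) are used only to keep the set $\{Y : Y\imp_{o_t}X\}$ fixed. They cannot be dropped: \citet[Section~4]{BDS06} give an unsatisfiable net on three variables whose graphs are all acyclic without them.

\section{Reasoning about Improving Sequences}
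\label{s:reasoning}

The proof of the theorem is complete. This section notes what else the same argument gives. First, it used the acyclicity of a single graph, so it says something even about nets that are not conditionally acyclic.

\begin{corollary}
In any TCP-net, an outcome $o$ for which $G_o$ is acyclic lies on no cycle of improving flips.
\end{corollary}

\begin{proof}
Take $o_0=o$ in the first three sentences of the proof of Theorem~\ref{t:main}.
\end{proof}

Second, the argument never asks for a root of the whole net, and so the finiteness assumptions can be removed.

\begin{corollary}
Theorem~\ref{t:main} remains true, with the same definitions, if $\bV$ and the domains are allowed to be infinite.
\end{corollary}

\begin{proof}
Lemma~\ref{l:top} does not use the finiteness of $\bV$ or of the domains. A sequence of $m\ge1$ flips has between $1$ and $2m$ moving variables, so one of them has no moving predecessor in the acyclic graph $G_{o_0}$. As before, $o_m\ne o_0$. Put $o'\succ o$ when a nonempty sequence of improving flips leads from $o$ to $o'$. This relation is transitive and irreflexive, and it satisfies the net. Finally, every strict partial order is contained in a strict total order \citep{Szpilrajn30}.
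\end{proof}

For instance, the corollary covers variables $X_k$, $k\in\mathbb{Z}$, with $Pa(X_k)=\{X_{k-1}\}$ and no importance arcs. A recursion that removes a root cannot even start on this net.

Third, \citet{BDS06} return to their construction in the soundness proof of their optimization algorithm (their Theorem~5). There they need a satisfying order that ranks two given outcomes according to their values on a root variable. This also follows from Lemma~\ref{l:top}, as the case of the next corollary in which $X$ has no ancestors.

\begin{corollary}
\label{c:order}
Let $\cN$ be a finite, conditionally acyclic TCP-net. Suppose that outcomes $o$ and $o'$ differ on $X$ and agree on all proper ancestors of $X$ in $G_o$. If $o'[X]\not\succ^X_o o[X]$, then $o\succ o'$ in some strict total order satisfying $\cN$.
\end{corollary}

\begin{proof}
Suppose that a sequence of improving flips leads from $o$ to $o'$. Let $A$ consist of $X$ and its ancestors in $G_o$. It contains the moving variable $X$ and is closed under taking predecessors. Since $G_o$ is acyclic, some moving $Z\in A$ has no moving predecessor. Lemma~\ref{l:top} gives $o'[Z]\succ^Z_o o[Z]$, which the hypotheses exclude both for $Z=X$ and for $Z\ne X$. So no such sequence exists. The graph of improving flips therefore stays acyclic when we add an edge from $o'$ to $o$, and a topological sort gives the required order.
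\end{proof}

\section{Discussion}
\label{s:discussion}

We have derived the satisfiability of conditionally acyclic TCP-nets directly from the definitions. The only outside fact used for Theorem~\ref{t:main} is that a finite acyclic graph has a topological order.

The original proof needs a lemma on the existence of roots, an operation that restricts the tables and converts or deletes $\mathsf{ci}$-arcs, and a lemma that conditional acyclicity passes to the reduced nets. It then needs an induction over nets, and a check that the concatenated order respects every kind of statement. The present proof omits all five steps, since it never modifies the net and has no candidate order to verify. In exchange, it does not describe the satisfying total order as a lexicographic one. That description is no part of the theorem, but it is valuable in designing algorithms.

\subsection{Related Work}

The induction of \citet{BDS06} extends the one given for acyclic CP-nets by \citet[Theorem~1]{BBDHP04}. The closest later work is that of \citet{Wilson04a,Wilson11}. He translates TCP-nets into a more expressive logic of conditional preferences, and proves consistency under more general acyclicity conditions by means of complete search trees. Reaching Theorem~\ref{t:main} by that route involves growing a tree and showing that its order satisfies the statements.

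In the same logic, \citet{RBH25} give a further sufficient condition for consistency. \citet{RB26} characterize when a complete search tree exists, and introduce set-labeled trees that characterize consistency itself. These two papers address broader questions than ours. We rely here on their announced results and have not examined their proofs.

The ingredients of our argument are not new. Reading the semantics through improving flips is standard \citep{BBDHP04,Wilson04b,BDS06}. Comparing two outcomes at a topmost variable on which they differ underlies the ordering queries of \citet{BBDHP04} and the order used by \citet{Wilson04b} for acyclic theories. Corollary~\ref{c:order} is the TCP-net form of that test, and \citet{Wilson11} develops related tests. For a single fixed acyclic graph, we regard the device of looking at the first variable that changes along a cycle as folklore. Its conclusion is analogous to Robert's theorem that a Boolean network with an acyclic interaction graph has no asynchronous cycle \citep[see][Section~3]{Richard13}.

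The contribution here is the observation that this device still works when the graph depends on the outcome. One applies it to the variables that change anywhere along the sequence, in the graph of the initial outcome. The selector edges then hold the graph fixed at the one variable where this is needed.

\end{document}
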